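# Generative Flow Networks with Approximately Linear Log-Flows: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-flow of a generative flow network (GFlowNet) is the optimal Q-function of an entropy-regularized reinforcement learning (RL) problem. In practice this function is only approximately representable. We ask how many queries to the environment are needed to sample from the reward distribution anyway. If the log-flow is within $\delta$ of a linear function of $d$ features and $\delta\le d$, the worst-case answer is $\exp(\widetilde\Theta((\delta^2d)^{1/3}))$, up to polynomial factors. The upper bound holds on every directed acyclic graph, is polynomial in the horizon, and is polylogarithmic in the inverse sampling error. The lower bound holds already for left-to-right generation of bit strings. We also determine how the exponent depends on the horizon, the number of actions and the parameter norm. Finally, we show that polynomial cost is possible exactly when $\delta=O(\log d/\sqrt d)$.

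## 1 INTRODUCTION

A generative flow network (Bengio et al., 2021) builds a discrete object by walking through a directed acyclic graph (DAG). Its goal is to produce each object with probability proportional to a reward. Tiapkin et al. (2024) proved that on any DAG the logarithm of the edge flow is the optimal Q-function of a deterministic entropy-regularized RL problem. They suggested studying GFlowNets through the theory of function approximation in deterministic systems of Wen and Van Roy (2017).

A model represents this Q-function only up to some error $\delta$. In RL, such an error is usually paid for with a worse answer. In sampling, we can insist on the right distribution and pay with more queries. This raises the question of what one nat of error in the log-flow costs.

*We show that with $d$ linear features it costs $\exp(\widetilde\Theta(d^{1/3}))$ queries, and that limiting the environment to two actions per state does not lower this exponent.*

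Our contributions are the following:

- We determine the exponent of the minimax query complexity in all parameters of the problem, up to a factor $\log^{1/3}d$ (Theorem 1).
- We locate the threshold for polynomial complexity, $\delta\asymp\log d/\sqrt d$, with no logarithmic gap (Theorem 2).
- We show that the dimension-dependent cost can be paid once, during training (Proposition 1).
- We construct a binary environment that hides its mode among $2^n$ candidates although its log-flow is linear with norm $O(n)$ (Proposition 2).

## 2 BACKGROUND

### 2.1 Generative Flow Networks

**Flows.** Consider a finite DAG with a non-terminal initial state $s_0$, from which all states are reachable, and a set $\mathcal X$ of terminal states. Trajectories have at most $H$ edges, and states have at most $A\ge2$ children. Fix a reward $\mathcal R:\mathcal X\to(0,\infty)$ and a backward policy $P_B$, that is, a positive distribution $P_B(\cdot|s')$ on the parents of each $s'\ne s_0$. These define the flows
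$$\mathcal F(x)=\mathcal R(x)\ \ (x\in\mathcal X),\qquad \mathcal F(s\to s')=P_B(s|s')\mathcal F(s'),\qquad \mathcal F(s)=\sum_{s'}\mathcal F(s\to s').$$
The target distribution is $\mathcal R/\mathrm Z$, where $\mathrm Z=\mathcal F(s_0)=\sum_x\mathcal R(x)$.

### 2.2 Soft RL with Linear Features

**Reduction.** Give each edge the reward $\log P_B(s|s')$ and each terminal state the reward $\log\mathcal R(x)$. With entropy coefficient $1$ and no discounting, the optimal soft Q-function is $Q^\star(s,s')=\log\mathcal F(s\to s')$ (Tiapkin et al., 2024, Theorem 1).

**Approximate linearity.** Each edge carries a feature vector $\phi(s,s')\in\mathbb R^d$ of Euclidean norm at most $1$ and an offset $b(s,s')\in\mathbb R$. We assume that for some unknown $\theta^\star$ with $\|\theta^\star\|\le B$,
$$\big|Q^\star(s,s')-b(s,s')-\langle\phi(s,s'),\theta^\star\rangle\big|\le\delta\quad\text{on every edge.}\tag{1}$$
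The choice $b=0$ parameterizes edge flows, as Soft DQN does. The choice $b=\log P_B$ allows state flows to be parameterized instead.

**Queries.** A query names $s_0$ or a previously revealed state. At a terminal state it returns the reward. At any other state it reveals the children, with $P_B$, $\phi$ and $b$ on the outgoing edges. Since transitions are deterministic, one episode simulates one query.

Let $q^\star=q^\star(d,\delta,B,H,A,\varepsilon)$ be the least worst-case number of queries of a randomized algorithm whose output is within total variation distance $\varepsilon$ of $\mathcal R/\mathrm Z$ on every instance satisfying (1). The algorithm knows these six parameters. It may output a failure symbol $\bot$, which counts towards its error. Running times assume real arithmetic.

## 3 THE COST OF APPROXIMATE LOG-FLOWS

### 3.1 Prior Work

For unregularized deterministic systems, Wen and Van Roy (2017) treat exact realizability and state aggregation. Du et al. (2020b) allow an error of order $1/\sqrt d$ times the optimality gap, up to logarithms. Du et al. (2020a) prove exponential lower bounds using nearly orthogonal features, and Lattimore et al. (2020) study the underlying $\sqrt d$ amplification of errors.

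With regularization, Foster et al. (2025) show that an exactly linear optimal soft Q-function is learnable with resets, even under stochastic transitions. The regret bounds of Hong et al. (2026) and the GFlowNet training bounds of Hu et al. (2026) allow approximation error, which remains in the guarantee as an additive term.

When approximate flow *values* are supplied, their errors can be corrected by backtracking or particle methods (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026). Under (1) they are not supplied, and learning them amplifies their errors.

Our algorithm borrows recursive labelling from Du et al. (2020b), particle splitting in the spirit of Aldous and Vazirani (1994), tensor powers from Barvinok (2014), and a determinant update from Khachiyan (1996). Our main lower bound uses random projection as Du et al. (2020a) do, applied to a new environment. That environment was suggested by the small factorization norms of radial kernels on trees (Haagerup et al., 2010).

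### 3.2 The Cube-Root Law

Throughout, $C$ is an absolute constant and $\mathsf P$ is a fixed polynomial in $d$, $H$, $\log(B+2)$ and $\log(1/\varepsilon)$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and*
$$\Xi=\min\Big\{H\log A,\ \ \delta+\min\big\{B,\ (\delta^2d)^{1/3}\big\}\Big\}.$$
*Then*
$$2^{\,\Xi/2000-3}-1\ \le\ q^\star\ \le\ \mathsf P\cdot\exp\big(C\,\Xi\log^{1/3}(2d)\big).$$
*The upper bound is attained in time polynomial in this bound and $A$. The lower bound holds on a tree with $b=0$, even if the tree and all features are known and the reward may be queried anywhere.*

The proof is in Appendices A.1 and A.4. If $\delta\le d$ and $H,B$ are at least of order $(\delta^2d)^{1/3}$, then $\Xi\asymp(\delta^2d)^{1/3}$ for every $A\ge2$.

**Intuition.** From about $e^n$ well-chosen flow values, a linear model extrapolates with an error of about $\delta\sqrt{d/n}$ nats. A sampler can correct an error of $n$ nats at cost $e^{O(n)}$. The two costs balance at $n^3=\delta^2d$.

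**Theorem 2.** *Let $\delta=\delta_d$ depend on $d$. If $\delta_d=O(\log d/\sqrt d)$, then $q^\star$ is bounded by a polynomial in $d,H,\log(B+2),\log(1/\varepsilon)$. Otherwise no polynomial in $d,H,B$ bounds $q^\star$, even for $A=2$ and $\varepsilon=1/2$.*

The proof is in Appendix A.5.

**Remark 1.** The upper bound uses only the soft Bellman equations. It therefore also samples trajectories of the soft-optimal policy of any deterministic finite-horizon MDP with entropy coefficient $\lambda$, after replacing $(\delta,B)$ by $(\delta/\lambda,B/\lambda)$.

**Remark 2.** We do not remove the factor $\log^{1/3}d$, and doing so would have consequences in coding theory. Take $S$ sign vectors of length $d$ whose pairwise correlations are at most a small $\nu$ in absolute value. Normalize them and use them as features on a depth-one tree in which one unknown leaf has reward $3S$ and the others have reward $1$. Then $\delta=\nu\log(3S)$, and Lemma 4 below gives $q^\star\ge S/4-1$. An upper bound without the logarithm would force $\log S=O(\nu^2d+\log d)$. The Gilbert–Varshamov rate for balanced codes would then be optimal up to a constant, which to our knowledge is open (see Alon, 2009).

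### 3.3 A Sampler that Learns the Flow

**Unfolding.** A *node* is a path $u=(s_0,\dots,s_t)$, and $t$ is its depth. Nodes form a tree. Define
$$W(u)=\mathcal F(s_t)\prod_{i=1}^tP_B(s_{i-1}|s_i).$$
The weight of an internal node is the sum of its children's weights. The weight of a leaf is known once it is queried. The leaves ending at $x$ have total weight $\mathcal R(x)$, so it suffices to sample a leaf $\tau$ from $W(\tau)/\mathrm Z$.

For $t\ge1$, put $\phi(u)=\phi(s_{t-1},s_t)$ and $b(u)=b(s_{t-1},s_t)+\sum_{i<t}\log P_B(s_{i-1}|s_i)$. Then (1) reads
$$|\log W(u)-b(u)-\langle\phi(u),\theta^\star\rangle|\le\delta .\tag{2}$$
A *predictor* returns a number $\widehat W(u)$ when called on a non-root node. Its answers may be random and may change between calls. It is *$\kappa$-accurate* if every answer satisfies $1/\kappa\le\widehat W(u)/W(u)\le\kappa$.

Given $\kappa\ge1$, a tolerance $\eta\in(0,1]$ and a failure probability $\zeta\in(0,1)$, set
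$$K=9\kappa^2H\eta^{-2}\log(2H/\zeta),\qquad J=\lceil8\kappa^2\log(4/\varepsilon)\rceil .$$

**Procedure Run$(u)$.** A *particle* is a pair $(v,\omega)$ of a node and a positive number. Its *mass* is $W(v)/\omega$.

1. Query $u$. If it is a leaf, return $W(u)$. Otherwise obtain $\widehat W(c)$ for each child $c$ and put $\omega_0=K^{-1}\sum_c\widehat W(c)$. Generation $0$ is the single particle $(u,\omega_0)$.
2. To form the next generation, query the node of every particle and obtain predictions for its children. Generation $0$ reuses those of step 1. Then copy the particles at leaves. For every other particle $(v,\omega)$ and each child $c$ of $v$, independently create $\mathrm{Poisson}(\widehat W(c)/\omega)$ copies of $(c,\widehat W(c))$.
3. Let $X_h$ be the total mass of generation $h$. Generation $H$ lies on leaves, so querying it reveals $X_H$ and the mass $X_H(\tau)$ on each leaf $\tau$. Return $\omega_0X_H$.

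**Procedure Sample.** Perform up to $J$ runs from the root. After each run, output leaf $\tau$ with probability $X_H(\tau)/\max\{X_H,4K\kappa\}$, and continue with the remaining probability. If no run gives an output, return $\bot$.

**The learned predictor.** Fix an integer $1\le k\le d$ and let $D=\binom{d+k-1}{k}$. Let $\psi:\mathbb R^d\to\mathbb R^D$ list the monomials of degree $k$, scaled so that $\langle\psi(z),\psi(z')\rangle=\langle z,z'\rangle^k$. Set
$$\eta=d^{-1/2},\qquad \rho=\frac{\eta}{2B+2},\qquad \log\kappa=13\,\delta\sqrt{d/k}+18.\tag{3}$$
For each depth $h$, keep a list of pairs $(\phi_i,y_i)$, initially empty, and a matrix $\Lambda_h$, initially $\rho^{2k}I_D$. On a node $u$ of depth $h$, write $\psi=\psi(\phi(u))$ and do one of the following.

- *Extrapolate* if $\psi^\top\Lambda_h^{-1}\psi\le5D$. Find $\hat\theta$ with $\|\hat\theta\|\le B+1$ and $|\langle\phi_i,\hat\theta\rangle-y_i|\le\delta+2\eta$ for all pairs in the list. Return $\exp(b(u)+\langle\phi(u),\hat\theta\rangle)$.
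- *Label* otherwise. Compute $\widehat W(u)=\mathrm{Run}(u)$, using this same predictor on the deeper nodes. Append $(\phi(u),\log\widehat W(u)-b(u))$ to the list, replace $\Lambda_h$ by $(D\Lambda_h+\psi\psi^\top)/(D+1)$, and return $\widehat W(u)$.

Predictions affect the variance of a run but not its mean. For this reason, errors do not accumulate across depths.

**Amortization.** A GFlowNet is trained once and then sampled many times. The same division of work is possible here.

**Proposition 1.** *With $\mathrm{poly}(\mathsf P,A,1/\varepsilon)\exp\big(C(\delta+(\delta^2d\log 2d)^{1/3})\big)$ queries one can compute a vector $\hat\theta\in\mathbb R^d$ for which the following holds with probability at least $1-2\varepsilon$. Procedure Sample with the fixed predictor $\exp(b+\langle\phi,\hat\theta\rangle)$, stopped after $\mathrm{poly}(H,\log(1/\varepsilon))e^{C\delta}$ queries, has error at most $2\varepsilon$.*

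The proof is in Appendix A.2.

## 4 HARD ENVIRONMENTS

Both environments generate bit strings from left to right. Hence $P_B\equiv1$ and $Q^\star(s,s')=\log\mathcal F(s')$, and we attach features to states. We write $u\preceq w$ when $u$ is a prefix of $w$.

### 4.1 Walks on a Tree

The obvious hard instance puts a large reward on one string of length $n$. Its log-flow changes by order $n$ on order $n$ prefixes. The resulting linear representation has norm of order $n^{3/2}$, which gives only the exponent $(\delta^2d)^{1/4}$. We instead let the string undo its mistakes, so that the log-flow varies gradually.

Let $\mathbb T$ be the infinite tree in which every vertex has one parent and two children. Fix a vertex $v_0$. Identify it with the empty string and its descendants with bit strings.

Let $n\ge1$, $T=12(n+2)$ and $\Gamma=4^{n+2}$. Read $x\in\{0,1\}^{2T}$ in pairs of bits, as instructions for a walk from $v_0$:

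| 00 | 01 | 10 | 11 |
|---|---|---|---|
| move to child 0 | move to child 1 | move to parent | halt and ignore later bits |

For a prefix $s$, let $t(s)$ be the number of completed moves and $v(s)$ the current vertex. For $w\in\{0,1\}^n$, let $U_w$ be the set of strings that halt at $w$, and define
$$\mathcal R_w(x)=1+\tfrac{10}{3}\,\Gamma\,(8/9)^{t(x)}\,\mathbb 1\{x\in U_w\}.\tag{4}$$

**Proposition 2.** *The target distribution of (4) gives $U_w$ probability at least $15/16$, and $0\le\log\mathcal F_w\le56n$. There are Euclidean vectors $\Phi_s$, independent of $w$, and $\Theta_w$, independent of $s$, such that*
$$\log\mathcal F_w(s)=\langle\Phi_s,\Theta_w\rangle,\qquad\|\Phi_s\|\le57\sqrt n,\qquad\|\Theta_w\|=\sqrt{3n}.$$

The proof is in Appendix A.3. A random projection to $d$ dimensions then causes an error of order $n\sqrt{n/d}$, which gives the cube root.

### 4.2 Sparse Strings

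Near the polynomial threshold, random projection loses a factor $\sqrt{\log d}$. There we use algebraic features and a second environment.

Fix an integer $k\ge1$ and a large prime $p$. Put $H=p^3$, $\alpha=p^{-2}$ and $\Gamma=10(3p)^k$, and let $\mu$ be the law of independent Bernoulli$(\alpha)$ bits. Write $t_1<t_2<\cdots$ for the positions of the ones of $x\in\{0,1\}^H$. For $w\in\mathbb F_p^k$, let $U_w$ consist of the strings with at least $k$ ones and $t_i\equiv w_i \pmod p$ for all $i\le k$. Define
$$\mathcal R_w(x)=\mu(x)\big(1+\Gamma(1-\alpha)^{t_k}\,\mathbb 1\{x\in U_w\}\big).\tag{5}$$

## 5 CONCLUSION

An error in a linear model of the log-flow need not bias a GFlowNet sampler. It can be paid for in queries, at a price whose exponent is $(\delta^2d)^{1/3}$ up to a factor $\log^{1/3}d$. Our results concern the worst case. We have not optimized constants or run experiments. It would be useful to know whether particular multi-path graphs, such as the non-autoregressive bit sequence graph of Tiapkin et al. (2024), admit a smaller exponent.

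## A MISSING PROOFS

### A.1 Proof of Theorem 1: Upper Bound

We say that a run *fails* if $X_h\notin[e^{-\eta}X_0,e^\eta X_0]$ for some $h\le H$. A run started at a leaf never fails. Since $\omega_0X_0=W(u)$, a run that does not fail returns $W(u)$ within a factor $e^{\eta}$.

**Lemma 1.** *Let the predictor be $\kappa$-accurate, let $u$ be an internal node, and condition on the history up to the choice of $\omega_0$ in Run$(u)$. Then $K/\kappa\le X_0\le K\kappa$, and:*

*(a) $\mathbb E X_H(\tau)=W(\tau)/\omega_0$ for every leaf $\tau$ below $u$.*

*(b) $\mathbb Ee^{aX_h}\le\exp\big(aX_0/(1-a\kappa H)\big)$ for all $h\le H$ and all real $a<1/(\kappa H)$.*

*(c) The run fails with probability at most $\zeta$. If it does not fail, it makes at most $4HK\kappa^2$ queries, not counting those made by the predictor.*

*Proof.* The bounds on $X_0$ follow by summing the accuracy condition over the children of $u$. All later particles have mass in $[1/\kappa,\kappa]$.

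(a) Let $Y_h$ be the sum of $1/\omega$ over the particles of generation $h$ that lie on the path to $\tau$. A non-leaf particle on this path creates on average $\widehat W(c)/\omega$ particles at the next node $c$ of the path, and each contributes $1/\widehat W(c)$. So $Y_h$ is a martingale with $Y_0=1/\omega_0$. Finally, $X_H(\tau)=W(\tau)Y_H$.

(b) For $y<1$ we have $e^y-1\le y/(1-y)$. Hence, for $0\le m\le\kappa$ and $a<1/\kappa$ of either sign,
$$e^{am}-1\le a'm,\qquad\text{where } a'=\frac a{1-a\kappa}\ge a .$$
Condition on a generation and on all predictions obtained for it. The total mass of the offspring of a non-leaf particle $(v,\omega)$ has moment generating function
$$\exp\Big(\sum_c\frac{\widehat W(c)}{\omega}\big(e^{aW(c)/\widehat W(c)}-1\big)\Big)\le\exp\Big(a'\,\frac{W(v)}{\omega}\Big).$$
A copied particle obeys the same bound because $a\le a'$. By conditional independence, the conditional expectation of $e^{aX_{h+1}}$ is at most $e^{a'X_h}$. Iterating $h$ times gives the coefficient $a/(1-a\kappa h)$, which is nondecreasing in $h$.

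(c) For $x>0$, apply Markov's inequality and (b) with $a=(1-\sqrt{X_0/x})/(\kappa H)$. This gives the bound
$$\exp\big(-(\sqrt x-\sqrt{X_0})^2/(\kappa H)\big)$$
on $\mathbb P(X_h\ge x)$ if $x>X_0$, and on $\mathbb P(X_h\le x)$ if $x<X_0$. Take $x=e^{\pm\eta}X_0$. Since $|e^{\pm\eta/2}-1|\ge\eta/3$, each probability is at most $\exp(-K\eta^2/(9\kappa^2H))=\zeta/(2H)$. A union bound proves the first claim.

Without failure, generation $h\ge1$ has at most $\kappa X_h\le eK\kappa^2$ particles. The run thus makes at most $1+eHK\kappa^2\le4HK\kappa^2$ queries. ∎

**Lemma 2.** *If the predictor is $\kappa$-accurate and $\zeta\le\varepsilon/(4J)$, then Sample has total variation error at most $\varepsilon/2$.*

*Proof.* Write $\pi(\tau)=W(\tau)/\mathrm Z$ and $L=4K\kappa$. Condition on the history up to the choice of $\omega_0$ in the $j$-th run from the root, and put $\sigma_j=X_0/L\ge1/(4\kappa^2)$.

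By Lemma 1(a), this run outputs $\tau$ with probability at most $\sigma_j\pi(\tau)$. It outputs some leaf with probability
$$\mathbb E\min\{1,X_H/L\}=\sigma_j-\mathbb E(X_H-L)_+/L .$$
Take $a=1/(2\kappa H)$. The inequality $y_+\le e^{ay}/a$ and Lemma 1(b) give
$$\frac{\mathbb E(X_H-L)_+}{L}\le\frac{e^{2aX_0-aL}}{aL}\le\frac H{2K}e^{-K/H}\le\zeta .$$

Let $S=\sum_j\mathbb E[\sigma_j\mathbb 1\{\text{run } j\text{ takes place}\}]$. The overall probability of outputting a leaf is at least $S-J\zeta$, so $S\le1+\varepsilon/4$. Each $\tau$ is therefore output with probability at most $(1+\varepsilon/4)\pi(\tau)$.

Each run gives an output with conditional probability at least $1/(4\kappa^2)-\zeta\ge1/(8\kappa^2)$. Hence $\mathbb P(\bot)\le\varepsilon/4$. The total variation error equals $\mathbb P(\bot)+\sum_\tau(\mathbb P(\tau)-\pi(\tau))_+\le\varepsilon/2$. ∎

In particular, suppose a $\kappa$-accurate predictor makes no queries, and take $\eta=1$ and $\zeta=\varepsilon/(4J)$. By Lemmas 1(c) and 2, Sample has error at most $\varepsilon$ when stopped after
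$$q_0(\kappa)=4JHK\kappa^2=\mathrm{poly}(H,\kappa,\log(1/\varepsilon))\tag{6}$$
queries.

To analyze the learned predictor, we use a *repaired process*. It is identical to the algorithm, except that a labelling run that fails returns the exact $W(u)$. All its labels have error at most $\eta$ on the logarithmic scale.

**Lemma 3.** *In the repaired process the learned predictor is $\kappa$-accurate, with $\kappa$ as in (3). It performs at most $N=2kD\log_2(1/\rho)$ labelling runs at each depth.*

*Proof.* A run at depth $h$ calls the predictor only at greater depths. By backward induction every run ends almost surely. Also, $\Lambda_h$ does not change between the decision to label and the corresponding update. The update therefore multiplies $\det\Lambda_h$ by
$$\Big(\frac D{D+1}\Big)^D\Big(1+\frac{\psi^\top\Lambda_h^{-1}\psi}D\Big)>\frac6e>2 .$$
The matrix $\Lambda_h$ is always a convex combination of $\rho^{2k}I$ and the matrices $\psi(\phi_i)\psi(\phi_i)^\top$. Thus $\Lambda_h\preceq I$. Its determinant starts at $\rho^{2kD}$, so there are at most $N$ updates.

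Labelled answers are accurate because $\eta\le\log\kappa$. Consider an extrapolation. By (2), $|\langle\phi_i,\theta^\star\rangle-y_i|\le\delta+\eta$ for every listed pair. So the feasible set contains the ball of radius $\eta$ around $\theta^\star$.

For any feasible $\hat\theta$, the vector $z=\hat\theta-\theta^\star$ satisfies $\rho\|z\|\le\eta$ and $|\langle\phi_i,z\rangle|\le2\delta+3\eta$. By Cauchy–Schwarz and the convex combination above,
$$\langle\phi(u),z\rangle^{2k}\le\big(\psi^\top\Lambda_h^{-1}\psi\big)\big(\psi(z)^\top\Lambda_h\psi(z)\big)\le5D\,(2\delta+3\eta)^{2k}.$$
Since $D\le(2ed/k)^k$, we have $(5D)^{1/(2k)}\le6\sqrt{d/k}$. The logarithmic error of the answer is at most $\delta+6\sqrt{d/k}\,(2\delta+3\eta)\le\log\kappa$. ∎

**Query bound.** Take $\zeta=\varepsilon/(4(J+HN))$. The repaired process has error at most $\varepsilon/2$ by Lemmas 2 and 3. It starts at most $J+HN$ runs. Each fails with probability at most $\zeta$ given the history at its start. So with probability at least $1-\varepsilon/4$ no run fails, and then the number of queries is at most
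$$4(J+HN)HK\kappa^2\le\mathsf P\cdot(D\kappa)^{O(1)}.\tag{7}$$

Let the real algorithm return $\bot$ if it would exceed this budget, obtains a zero estimate for a label, or finds no feasible $\hat\theta$. It coincides with the repaired process when no run fails, so its error is at most $\varepsilon$.

On that event each feasible set contains a ball of radius $\eta$. The ellipsoid method then finds $\hat\theta$ in $O(d^2\log(1/\rho))$ iterations, and we cap it there. The running time is polynomial in (7) and $A$.

**Choice of parameters.** Suppose $\delta\le d$. Put $x=(\delta^2d)^{1/3}\le d$, $\ell=\log(2ed)$ and $k=\max\{1,\lceil x\ell^{-2/3}\rceil\}\le d$. Then
$$\log D\le k\ell\le\ell+x\ell^{1/3},\qquad\delta\sqrt{d/k}=x^{3/2}k^{-1/2}\le x\ell^{1/3}.$$
Hence (7) is at most $\mathsf P\exp(O(x\ell^{1/3}))$, after enlarging $\mathsf P$. If $\delta>d$, the choice $k=d$ gives $\mathsf Pe^{O(\delta)}$.

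The fixed predictor $e^{b(u)}$ is $e^{\delta+B}$-accurate, so (6) gives the bound $\mathsf Pe^{O(\delta+B)}$. Querying the whole graph takes at most $2A^H$ queries. The best of these algorithms proves the upper bound. ∎

### A.2 Proof of Proposition 1

Maintain an ellipsoid, initially the ball of radius $B+1$ around the origin. Put
$$\kappa_0=e^{\delta+3},\qquad I=1+\lceil2d(d+1)\log(B+1)\rceil,\qquad M=\lceil\varepsilon^{-1}\log(I/\varepsilon)\rceil .$$
Each round proceeds as follows.

1. Let $\hat\theta$ be the center of the ellipsoid. Execute Sample $M$ times with the fixed predictor given by $\hat\theta$, using the parameters and budget of (6) for $\kappa_0$.
2. For every node $u$ on which that predictor was called, compute $y(u)=\log\mathrm{Run}(u)-b(u)$ using the learned predictor.
3. If $|\langle\phi(u),\hat\theta\rangle-y(u)|\le\delta+2$ for all these nodes, return $\hat\theta$. Otherwise make a central ellipsoid cut along a violated constraint.

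We first analyze this with all labelling runs repaired. Every point within distance $1$ of $\theta^\star$ satisfies all the constraints, so this unit ball is never cut. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$. There are therefore at most $I$ rounds.

Call $\hat\theta$ *bad* if an execution of Sample reads a prediction that is not $\kappa_0$-accurate with probability greater than $\varepsilon$. Such a prediction always violates the test in step 3. So a bad center passes its round with probability at most $(1-\varepsilon)^M\le\varepsilon/I$.

Suppose $\hat\theta$ is not bad, and replace each of its inaccurate predictions by the true weight. This changes an execution with probability at most $\varepsilon$ and yields a $\kappa_0$-accurate predictor. By (6), the sampler given by $\hat\theta$ has error at most $2\varepsilon$.

There are at most $N'=IMAq_0(\kappa_0)+HN$ labelling runs. Give them failure probability $\varepsilon/N'$, so that a repair is needed with probability at most $\varepsilon$. Lemma 1(c) and the choice of $k$ in Appendix A.1 give the stated query bound, at which we stop the real procedure. ∎

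### A.3 Proof of Proposition 2

Let $M_w(s)$ be the average of $\mathcal R_w-1$ over the completions of $s$. Then
$$\mathcal F_w(s)=2^{2T-|s|}\big(1+M_w(s)\big).$$
We have $2T\le72n$ and $1\le\mathcal R_w\le4^{n+3}\le e^{6n}$. Thus $0\le\log\mathcal F_w\le56n$.

**Step 1: an explicit martingale.** Call a prefix *running* if it has not halted. For a running prefix, put
$$G_w(s)=\Gamma\,(8/9)^{t(s)}\,4^{-\mathrm{dist}(v(s),w)} .$$
Define $\widetilde M_w(s)$ to be

- $M_w(s)$ if $s$ has halted,
- $G_w(s)$ if $s$ is running and has even length,
- the average of $\widetilde M_w$ over the two children of $s$ otherwise.

We claim that $\widetilde M_w$ is a martingale under uniform bits. It suffices to average over the next instruction at a running prefix of even length.

If $v(s)\ne w$, one neighbor of $v(s)$ is closer to $w$, two are farther, and halting contributes zero. The average is $G_w(s)$ times $\frac14\cdot\frac89\,(4+\frac14+\frac14)=1$. If $v(s)=w$, the factor is $\frac14(\frac89\cdot\frac34+\frac{10}3)=1$. This proves the claim.

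On complete strings, $0\le\widetilde M_w-M_w\le\Gamma(8/9)^T\le1$, because $(9/8)^{12}>4$. By averaging, $0\le\widetilde M_w-M_w\le1$ on all prefixes. In particular $M_w(\emptyset)\ge\Gamma4^{-n}-1=15$. So $U_w$ has target probability at least $M_w(\emptyset)/(1+M_w(\emptyset))\ge15/16$.

A running prefix of odd length has the same $G_w$ as its parent, and at least one of its two children completes a move. Together with nonnegativity, this gives $G_w/9\le\widetilde M_w\le2G_w$ there. Hence every running prefix satisfies
$$\tfrac1{18}\big(1+G_w(s)\big)\le1+M_w(s)\le2\big(1+G_w(s)\big).\tag{8}$$

**Step 2: dependence on $w$.** Fix a running prefix $s$ and let $v=v(s)$. If $v$ lies in the subtree of $v_0$, let $j(w)$ be the length of the longest common prefix of $v$ and $w$, and let $j_s=\min\{|v|,n\}$. Otherwise put $j(w)=j_s=0$.

If $j(w)=j(w')$, some parent-preserving automorphism of $\mathbb T$ fixes $v$ and maps $w$ to $w'$. The law of the rest of the walk is invariant under it. Therefore $\log\mathcal F_w(s)=g_s(j(w))$ for a function $g_s$ on $\{0,\dots,j_s\}$.

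In the subtree of $v_0$ we have $\mathrm{dist}(v,w)=|v|+n-2j(w)$. Increasing $j(w)$ by one thus multiplies $G_w(s)$ by $16$. By (8),
$$|g_s(j)-g_s(j-1)|\le\log(16\cdot36)<7 .\tag{9}$$

**Step 3: factorization.** Take orthonormal vectors $e_\ast$, $e_u$ for strings with $1\le|u|\le n$, and $e'_w$ for $w\in\{0,1\}^n$. Set
$$\Theta_w=\sqrt n\,e_\ast+\sum_{j=1}^ne_{w_{1:j}}+\sqrt n\,e'_w .$$
For a running prefix, set
$$\Phi_s=\frac{g_s(0)}{\sqrt n}\,e_\ast+\sum_{j=1}^{j_s}\big(g_s(j)-g_s(j-1)\big)\,e_{v_{1:j}} .$$
The inner product telescopes to $g_s(j(w))$. By (9), $\|\Phi_s\|^2\le(56^2+7^2)n\le57^2n$.

For a halted prefix, $\log\mathcal F_w(s)=c_s+L_s\mathbb 1\{v(s)=w\}$, where $c_s\in[0,56n]$ and $L_s\in[0,6n]$ do not depend on $w$. Set $\Phi_s=(c_se_\ast+L_se'_{v(s)})/\sqrt n$, omitting the second term if $v(s)\notin\{0,1\}^n$. The identity and the norm bound hold here too. ∎

### A.4 Proof of Theorem 1: Lower Bound

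**Lemma 4.** *Consider $S$ instances that differ only in their rewards $\mathcal R_w$. Suppose each $\mathcal R_w$ equals a common function $\mathcal R_0$ outside a set $U_w$ of target probability at least $3/4$, and these sets are pairwise disjoint. An algorithm with error at most $1/2$ on all these instances needs $q\ge S/4-1$ reward queries in the worst case.*

*Proof.* Execute the algorithm on $\mathcal R_0$, stopping it if it attempts more than $q$ queries. Its queries and output meet at most $q+1$ of the sets. So some $U_w$ is met with probability at most $(q+1)/S$.

The execution on $\mathcal R_w$ is identical unless $U_w$ is met. It therefore outputs an element of $U_w$ with probability at most $(q+1)/S$. This probability must be at least $3/4-1/2$. ∎

Let $n=\lfloor\Xi/2000\rfloor$. The bound is trivial for $n=0$, so assume $n\ge1$ and take the rewards (4).

Group the bits into words of $\lfloor\log_2A\rfloor$ bits, with a possibly shorter last word. This removes some states and preserves the flows of the others. The depth is at most $H$, since $H\lfloor\log_2A\rfloor\ge\Xi/2\ge2T$.

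Lemma 4 with $\mathcal R_0\equiv1$ shows that $2^{n-2}-1\ge2^{\Xi/2000-3}-1$ queries are needed. It remains to find features, common to all $w$, that satisfy (1).

If $\Xi\le2\delta$, zero features suffice, because $0\le\log\mathcal F_w\le56n\le\delta$. Otherwise $\delta<\Xi/2\le\min\{B,(\delta^2d)^{1/3}\}$. This implies $\delta<d$, and hence
$$n\le\min\{B,\ (\delta^2d)^{1/3},\ d\}/1000 .$$

We use the lemma of Johnson and Lindenstrauss (1984) in its standard Gaussian form. Given $m$ vectors and $\nu\in(0,1)$ with $d\nu^2>8\log(2m)$, some linear map $\Pi$ into $\mathbb R^d$ multiplies each of their squared norms by a factor in $[1-\nu,1+\nu]$.

Apply it to the vectors $\bar\Phi_s=\Phi_s/(57\sqrt n)$, $\bar\Theta_w=\Theta_w/\sqrt{3n}$ and $\bar\Phi_s\pm\bar\Theta_w$. Here $2m\le2^{2T+n+4}\le2^{77n}$, so $\nu=21\sqrt{n/d}<1$ is admissible. By polarization, $\Pi$ changes each $\langle\bar\Phi_s,\bar\Theta_w\rangle$ by at most $\nu$. Since $57\sqrt3<100$,
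$$\big|\log\mathcal F_w(s)-\langle\Pi\Phi_s,\Pi\Theta_w\rangle\big|\le100\,n\nu=2100\,\frac{n^{3/2}}{\sqrt d}\le\delta .$$
Moreover, $\max_s\|\Pi\Phi_s\|\cdot\max_w\|\Pi\Theta_w\|\le200n\le B$. Rescaling the features to norm at most $1$ gives (1). ∎

### A.5 Proof of Theorem 2

For the positive part take $k=1$ in (7). Then $D=d$ and $\kappa=\exp(13\delta\sqrt d+18)$, which is polynomial in $d$.

For the negative part, fix $k\ge1$ and let $d$ be large in terms of $k$. By Bertrand's postulate there is a prime $p\in[d/5,(d-1)/2]$. Take the rewards (5). Then $\mathcal F_w(s)=\mu(s)(1+M_w(s))$, where $M_w(s)$ is the conditional $\mu$-expectation of the bonus $\Gamma(1-\alpha)^{t_k}\mathbb 1\{x\in U_w\}$ given the prefix $s$.

**Flows.** Let $\widetilde M_w(s)$ be the same expectation for an infinite string. The two bonuses differ only when $t_k>H$, so
$$0\le\widetilde M_w-M_w\le\Gamma(1-\alpha)^H\le\Gamma e^{-p}\le1/p .$$

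The gaps between ones are independent geometric variables. A gap with residue $j$ contributes the discounted probability
$$g(j)=\sum_{i\ge1,\ i\equiv j\ (\mathrm{mod}\ p)}\alpha(1-\alpha)^{2i-1}.$$
Any two values of $g$ have ratio at most $(1-\alpha)^{-2p}\le e^{4/p}$. Their sum is $(1-\alpha)/(2-\alpha)$, so their mean $\bar g$ lies in $[1/(3p),1/(2p)]$.

For a prefix $s$, let $h$ be its number of ones, capped at $k$. Let $u(s)\in\mathbb F_p^h$ list the residues of $t_1,\dots,t_h$. Put $t(s)=|s|$ if $h<k$, and $t(s)=t_k$ otherwise. Then $\widetilde M_w(s)$ equals $\Gamma(1-\alpha)^{t(s)}\mathbb 1\{u(s)\preceq w\}$ times a product of $k-h$ values of $g$.

With $L_s=\log(1+\Gamma(1-\alpha)^{t(s)}\bar g^{\,k-h})\le\log(1+\Gamma)$, we obtain
$$\big|\log\mathcal F_w(s)-\log\mu(s)-L_s\mathbb 1\{u(s)\preceq w\}\big|\le(4k+1)/p .\tag{10}$$
Also $M_w(\emptyset)\ge10e^{-4k/p}-1/p\ge3$, so $U_w$ has target probability at least $3/4$.

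**Features.** For $u\in\mathbb F_p^h$ with $0\le h\le k$, define
$$f_u(z)=z^{h+1}+\sum_{i=1}^hu_iz^i,\qquad\chi_u=p^{-1/2}\big(e^{2\pi\mathrm if_u(z)/p}\big)_{z\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}.$$
Weil (1948) proved that $|\sum_{z\in\mathbb F_p}e^{2\pi\mathrm if(z)/p}|\le(\deg f-1)\sqrt p$ whenever $1\le\deg f<p$. For $u\ne u'$, the polynomial $f_u-f_{u'}$ is nonconstant and has degree at most $k+1$. The unit vectors $\chi_u$ therefore have pairwise inner products at most $k/\sqrt p$ in absolute value.

In dimension $2p+1\le d$, set
$$\phi(s)=\big(\log\mu(s),\ L_s\chi_{u(s)}\big),\qquad\theta_w=\Big(1,\ \sum_{u\preceq w}\chi_u\Big).$$
By (10), the approximation error is at most
$$\frac{k(k+1)\log(1+\Gamma)}{\sqrt p}+\frac{4k+1}p\le C_k\frac{\log d}{\sqrt d},$$
where $C_k$ depends only on $k$. We have $\|\phi(s)\|\le d^4$ and $\|\theta_w\|\le d$. After rescaling, the instances satisfy (1) with $A=2$, $H\le d^3$ and $B\le d^5$. Lemma 4 with $\mathcal R_0=\mu$ shows that they require at least $(d/5)^k/4-1$ queries.

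If $\delta_d\sqrt d/\log d$ is unbounded, then for every $k$ these instances are admissible for infinitely many $d$. Hence no polynomial in $d,H,B$ bounds $q^\star$. ∎
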